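# A Short Proof for the Restricted Inverse Optimal Value Problem on Shortest Path on Trees under Weighted Bottleneck Hamming Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the problem (RIOVSPT$_{BH}$), the edge weights of a rooted tree with $n$ nodes are changed within given bounds so that a prescribed root-leaf path becomes a shortest one and has a prescribed length. The largest cost of a changed edge is to be minimized. Zhang, Li and Guan characterized the cost bounds that can be met and deduced an $O(n\log n)$ algorithm. We give a short proof of these results with no case analysis. The solution is read off from the minimum of two distance labels, and one identity verifies all the path constraints. As a separate supplement, we solve this problem and the associated minimum cost interdiction problem in $O(n)$ time. Running times count arithmetic operations and comparisons.

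**Keywords:** Inverse optimal value problem; Shortest path; Bottleneck Hamming distance; Tree; Distance label

## 1. Introduction

The inverse shortest path problem of Burton and Toint [3] asks for the cheapest change of edge weights that makes a given path shortest. In the inverse optimal value version, it is the shortest distance that is given; see Cui and Hochbaum [5]. The restricted problem on trees, (RIOVSPT), prescribes both the path and the distance.

Let $T=(V,E)$ be a tree with $n\ge2$ nodes and root $v_1$. Let $Y=\{t_0,\dots,t_{r-1}\}$ be its set of leaves, that is, nodes without children. We write $P_{p,v}$ for the edge set of the path between $p$ and $v$, and put $P_i:=P_{v_1,t_i}$. Every edge has a real weight $w(e)$, real bounds $l(e)\le w(e)\le u(e)$, and a cost $c(e)>0$. For a vector $f$ and a set $F\subseteq E$, put $f(F):=\sum_{e\in F}f(e)$. Let $H(a,b)$ be $1$ if $a\ne b$ and $0$ otherwise. For a given real number $D$, the model under weighted bottleneck Hamming distance is

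$$
(\mathrm{RIOVSPT}_{BH})\qquad
\begin{aligned}
\min_{x}\quad & C(x):=\max_{e\in E}c(e)H(x(e),w(e))\\
\text{s.t.}\quad & x(P_i)\ge D,\quad t_i\in Y,\\
& x(P_0)=D,\\
& l(e)\le x(e)\le u(e),\quad e\in E.
\end{aligned}
$$

Deleting the equation $x(P_0)=D$ and replacing $l$ by $w$ gives the minimum cost shortest path interdiction problem (MCSPIT$_{BH}$).

Under the weighted $l_1$ norm, Zhang et al. [7] solved (RIOVSPT) in $O(n^2)$ time. Under the weighted $l_\infty$ norm, Zhang et al. [9] recently obtained $O(n\log n)$ time. Their Theorem 1 states the feasibility criterion without a cost bound and refers to [7, Theorem 2] for its proof. Bérczi, Mendoza-Cadena and Varga [1] treated general inverse problems under weighted bottleneck Hamming distance, with no prescribed optimal value.

The closest work is that of Zhang, Li and Guan [8]. Their main result is a feasibility criterion for (RIOVSPT$_{BH}$) under a cost bound, together with the resulting $O(n\log n)$ algorithm [8, Theorems 1 and 4]. Their necessity proof argues by contradiction in two cases. Their sufficiency proof locates a splitting edge on $P_0$, defines a solution by a four-branch formula, and checks the bounds on that edge. It then treats $t_0$ and four classes of other leaves separately, according to where their paths leave $P_0$.

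We prove the same criterion by choosing the distances from the root instead of the edge weights. The proof needs no splitting edge and never asks where two paths separate. The criterion, the binary search and the resulting weight vector are those of [8]; our contribution is formula (3) for that vector and the verification it allows. The comparison is with the proof in [8]. We have not examined the proof in [7] or the $l_\infty$ budget test in [9, Section 2.4].

Two ingredients are known. The vector that takes lower bounds on the prescribed solution and upper bounds elsewhere appears in [1, Lemma 1]. The closure of feasible node potentials under pointwise minimum is classical; see, for example, Felsner and Knauer [6]. We prove what we need of both.

Section 2 contains the whole proof of the main result. Section 3 treats (MCSPIT$_{BH}$) and improves the $O(n\log n)$ bounds of [8] for both problems to $O(n)$. Section 4 gives an example, and Section 5 concludes.

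## 2. Solve the problem (RIOVSPT$_{BH}$) by distance labels

Fix a cost bound $\lambda\ge0$ and let $E_\lambda:=\{e\in E\mid c(e)\le\lambda\}$. Let $l_\lambda$ and $u_\lambda$ agree with $l$ and $u$ on $E_\lambda$, and with $w$ elsewhere. The bound allows exactly the edges of $E_\lambda$ to change, so

$$
l\le x\le u\ \text{ and }\ C(x)\le\lambda
\quad\Longleftrightarrow\quad
l_\lambda\le x\le u_\lambda. \tag{1}
$$

Let $z_\lambda$ agree with $l_\lambda$ on $P_0$ and with $u_\lambda$ elsewhere.

**Theorem 1.** *Let $\lambda\ge0$. The problem (RIOVSPT$_{BH}$) has a feasible solution of objective value at most $\lambda$ if and only if, for every $t_i\in Y$,*

1. $z_\lambda(P_0)\le D\le u_\lambda(P_i)$, *and*
2. $z_\lambda(P_0)\le z_\lambda(P_i)$.

*Proof.* **Necessity.** Let $x$ be such a solution. By (1),

$$z_\lambda(P_0)\le x(P_0)=D\le x(P_i)\le u_\lambda(P_i).$$

The vector $x-z_\lambda$ is nonnegative on $P_0$ and nonpositive elsewhere, so its sum over $P_i$ is at most its sum over $P_0$. Therefore

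$$z_\lambda(P_i)-z_\lambda(P_0)\ge x(P_i)-x(P_0)\ge0. \tag{2}$$

**Sufficiency.** Put $\Delta:=D-z_\lambda(P_0)\ge0$. For every node $v$, and every edge $e=(p,v)$ with $p$ the parent of $v$, define

$$
d(v):=\min\{\,u_\lambda(P_{v_1,v}),\ z_\lambda(P_{v_1,v})+\Delta\,\},
\qquad x(e):=d(v)-d(p). \tag{3}
$$

From $p$ to $v$, each term of the minimum changes by at least $l_\lambda(e)$ and at most $u_\lambda(e)$. Hence so does the minimum, which says that $l_\lambda\le x\le u_\lambda$.

Since $d(v_1)=\min\{0,\Delta\}=0$, summing along $P_i$ gives

$$
x(P_i)=d(t_i)=\min\{\,u_\lambda(P_i),\ D+z_\lambda(P_i)-z_\lambda(P_0)\,\}.
$$

Both terms are at least $D$ by conditions 1 and 2, and for $i=0$ the second equals $D$. Thus $x(P_i)\ge D=x(P_0)$. By (1), $x$ is feasible and $C(x)\le\lambda$. $\square$

**Remark.** In terms of the original data,

$$
\begin{aligned}
z_\lambda(P_0)&=l(P_0\cap E_\lambda)+w(P_0\setminus E_\lambda),\\
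u_\lambda(P_i)&=u(P_i\cap E_\lambda)+w(P_i\setminus E_\lambda),\\
z_\lambda(P_i)&=l(P_i\cap P_0\cap E_\lambda)+u((P_i\setminus P_0)\cap E_\lambda)+w(P_i\setminus E_\lambda).
\end{aligned}
$$

So when $\lambda$ is an edge cost $C_k$, conditions 1 and 2 are exactly those of [8, Theorem 1]. The words "objective value $C_k$" there must be read as "at most $C_k$", which is what is proved and used in [8]. Equality can fail: for a single edge with $w(e)=D$, the conditions hold at $\lambda=c(e)$, but the only feasible solution has value $0$.

**Definition 1.** A cost bound $\lambda\ge0$ is *feasible* if it satisfies conditions 1 and 2 of Theorem 1.

It remains to find the least feasible bound. We use the binary search of [8], with its endpoints adjusted so that $0$ and the smallest edge cost can also be returned.

**Algorithm 1.**

*Input:* $T,w,l,u,c,D,t_0$. *Output:* an optimal solution and its value, or a report of infeasibility.

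1. Sort the distinct edge costs as $C_1<\dots<C_{n^*}$, and put $C_0:=0$.
2. If $C_{n^*}$ is not feasible, report infeasibility and stop.
3. Put $a:=0$ and $b:=n^*$.
4. While $a<b$, put $k:=\lfloor(a+b)/2\rfloor$; set $b:=k$ if $C_k$ is feasible, and $a:=k+1$ otherwise.
5. Return the vector $x$ of (3) for $\lambda=C_b$, and the value $C_b$.

**Theorem 2.** *Algorithm 1 solves the problem (RIOVSPT$_{BH}$) in $O(n\log n)$ time.*

*Proof.* The objective takes values in $\{C_0,\dots,C_{n^*}\}$. By Theorem 1, the problem is feasible exactly when $C_{n^*}$ is. In that case, $C_k$ is feasible exactly when it is at least the optimal value. Hence Step 4 finds the optimal value, and Step 5 returns a solution attaining it.

For a fixed $\lambda$, one traversal from the root computes $u_\lambda(P_{v_1,v})$ and $z_\lambda(P_{v_1,v})$ for all $v$. So each of the $O(\log n)$ tests takes $O(n)$ time, as does Step 5. Sorting takes $O(n\log n)$ time. $\square$

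## 3. Solve the problems (MCSPIT$_{BH}$) and (RIOVSPT$_{BH}$) in linear time

Section 2 does not depend on anything below. We begin with the criterion for the interdiction problem, which is also contained in [8, Section 3].

**Lemma 3.** *Let $\lambda\ge0$. The problem (MCSPIT$_{BH}$) has a feasible solution of objective value at most $\lambda$ if and only if $u_\lambda(P_i)\ge D$ for every $t_i\in Y$. In that case $u_\lambda$ is such a solution.*

*Proof.* The edge bounds and the cost bound together say that $w\le x\le u_\lambda$. Among these vectors, $u_\lambda$ maximizes every path length. $\square$

To avoid sorting, we use median search with contraction, a technique used by Camerini [4] for bottleneck spanning trees. We rely on one published result: the $k$-th smallest of $m$ numbers can be found deterministically in $O(m)$ time [2].

**Lemma 4.** *Consider a tree with root $s$, $m$ edges, edge costs $c(e)>0$, gains $g(e)\ge0$, and real node demands $\rho(v)$. Say that $\lambda\ge0$ passes if*

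$$g(P_{s,v}\cap E_\lambda)\ge\rho(v)\quad\text{for every node }v.$$

*The least passing value, taken as $+\infty$ if there is none, can be found in $O(m+1)$ time.*

*Proof.* Since $g\ge0$, every value above a passing value also passes. If $m=0$, the answer is $0$ when $\rho(s)\le0$ and $+\infty$ otherwise. If $m\ge1$, find the $\lceil m/2\rceil$-th smallest edge cost $M$, counting repetitions, and test it by one traversal.

- If $M$ passes, put $F:=\{e\mid c(e)\ge M\}$.
- If $M$ fails, put $F:=E_M$ and subtract $g(P_{s,v}\cap F)$ from each $\rho(v)$.

Contract the edges of $F$, and give each new node the largest demand among the nodes merged into it. Nodes merged together have the same set $P_{s,v}\setminus F$, which is the root path of the new node. Solve the new instance recursively, and let $\lambda'$ be its answer.

If $M$ passes, then for $\lambda<M$ the set $E_\lambda$ is disjoint from $F$. Such a $\lambda$ passes in the new instance exactly when it passes in the old one. The answer is therefore $\min\{M,\lambda'\}$.

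If $M$ fails, then $\lambda$ passes in the new instance exactly when $\max\{\lambda,M\}$ passes in the old one. Since all values up to $M$ fail in the old instance, the two instances have the same passing values. The answer is therefore $\lambda'$.

In both cases $|F|\ge m/2$, and the work outside the recursive call is $O(m)$. The total is $O(m+1)$. $\square$

**Theorem 5.** *The problems (MCSPIT$_{BH}$) and (RIOVSPT$_{BH}$) can each be solved in $O(n)$ time.*

*Proof.* We apply Lemma 4 twice, with demand $0$ wherever none is specified.

First take $s:=v_1$, $g:=u-w$ and $\rho(t_i):=D-w(P_i)$. Then $\lambda$ passes exactly when $u_\lambda(P_i)\ge D$ for all $i$. Let $\lambda_1$ be the answer. By Lemma 3, (MCSPIT$_{BH}$) is infeasible if $\lambda_1=+\infty$, and otherwise $u_{\lambda_1}$ is optimal.

Next root the tree at $s:=t_0$, and take $g:=w-l$ on $P_0$ and $g:=u-w$ elsewhere. We have $P_{t_0,v_1}=P_0$, and $P_{t_0,t_i}$ is the symmetric difference of $P_0$ and $P_i$. Hence

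$$
\begin{aligned}
D-z_\lambda(P_0)&=D-w(P_0)+g(P_{t_0,v_1}\cap E_\lambda),\\
z_\lambda(P_i)-z_\lambda(P_0)&=w(P_i)-w(P_0)+g(P_{t_0,t_i}\cap E_\lambda).
\end{aligned}
$$

Put $\rho(v_1):=w(P_0)-D$ and $\rho(t_i):=w(P_0)-w(P_i)$. Then $\lambda$ passes exactly when the remaining inequalities of Theorem 1 hold. Let $\lambda_2$ be the answer, and put $\lambda:=\max\{\lambda_1,\lambda_2\}$. By Theorem 1, (RIOVSPT$_{BH}$) is infeasible if $\lambda=+\infty$. Otherwise $\lambda$ is its optimal value, and (3) gives an optimal solution in $O(n)$ time. $\square$

## 4. An example to illustrate the construction

**Example 1.** Let $T$ have the edges $(v_1,v_2)$, $(v_2,v_3)$, $(v_3,v_4)$, $(v_2,v_5)$ and $(v_3,v_6)$, listed in this order. Let $t_0=v_4$, $t_1=v_5$, $t_2=v_6$, $D=8$, and

$$w=(3,3,3,3,1),\quad l=(1,1,1,2,0),\quad u=(5,5,4,4,2),\quad c=(1,2,3,4,5).$$

For $\lambda=2$ we have $z_2=(1,1,3,3,1)$. Condition 2 fails, because $z_2(P_0)=5>4=z_2(P_1)$.

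For $\lambda=3$ we have $u_3=(5,5,4,3,1)$ and $z_3=(1,1,1,3,1)$. The paths $P_0,P_1,P_2$ have lengths $14,8,11$ under $u_3$ and $3,4,3$ under $z_3$. Both conditions hold, so the optimal value is $3$. With $\Delta=5$, formula (3) gives the following labels.

| $v$ | $v_1$ | $v_2$ | $v_3$ | $v_4$ | $v_5$ | $v_6$ |
|---|---|---|---|---|---|---|
| $u_3(P_{v_1,v})$ | 0 | 5 | 10 | 14 | 8 | 11 |
| $z_3(P_{v_1,v})+\Delta$ | 5 | 6 | 7 | 8 | 9 | 8 |
| $d(v)$ | 0 | 5 | 7 | 8 | 8 | 8 |

Taking differences along the edges yields the optimal solution $x=(5,2,1,3,1)$.

## 5. Conclusion and further research

The feasibility criterion for (RIOVSPT$_{BH}$) concerns two weight vectors. Under $u_\lambda$, every root-leaf path has length at least $D$. Under $z_\lambda$, the path $P_0$ is shortest and has length at most $D$. Shifting the distance labels of $z_\lambda$ and taking the minimum with those of $u_\lambda$ gives a feasible solution. Binary search then solves the problem in $O(n\log n)$ time, and median search with contraction solves it in $O(n)$ time.

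The proof of Theorem 1 uses the objective only through (1). It therefore applies whenever a cost bound confines each weight to its own nonempty bounded closed interval, as happens under the weighted $l_\infty$ norm. A natural next question is whether a linear running time is possible on series-parallel graphs, where a node can be reached by several paths.
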